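# The Width Needed by Natural Gradient Descent for Tanh PINNs: Polynomial under Uniform Initialization, Exponential under Gaussian Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural gradient descent (NGD) trains wide two-layer physics-informed neural networks (PINNs) at a rate that does not involve the least eigenvalue $\lambda_0$ of the Gram matrix. The known guarantee, however, requires a width of order $\lambda_0^{-3}$, which is unbounded even for a fixed number $n$ of collocation points. We ask whether $\lambda_0$ can also be removed from the width. For the tanh activation it can, and the resulting width depends strongly on the initialization. With uniformly distributed weights, a width polynomial in $n$ and in a norm of the data gives quadratic convergence for every set of distinct points. With Gaussian weights, the worst-case width for stable training is $e^{\Theta(n)}$. Even on a regular grid with zero data, the first step from a Gaussian initialization of polynomial width has superpolynomial length. The cause is an isolated complex pole of a single outlying neuron.

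## 1. Introduction

PINNs solve a differential equation by fitting a network to the equation and its boundary conditions at finitely many points [1]. The least-squares problem is badly conditioned, and natural gradient methods are often far more accurate on it than first-order methods [2]. Xu, Du, Kong, Shan, Li and Huang [3] proved that NGD converges for two-layer PINNs at a rate independent of the Gram matrix. For smooth activations and unit learning rate, the convergence is quadratic.

In their theorem the Gram matrix reappears in the width, $m=\widetilde\Omega(\lambda_0^{-3})$. For tanh this is superpolynomial in the sample size, and it diverges when two boundary points approach each other. Yet the NGD iterates do not change when the residual is multiplied by an invertible matrix, whereas $\lambda_0$ can then be changed at will. We therefore ask what width NGD itself needs.

### 1.1. Contributions

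- We bound the required width in terms of $n$ and a norm of the data, with no separation assumption. For every analytic solution, width $n^{\mathcal O(d)}$ suffices under a suitably scaled uniform initialization, and $e^{\mathcal O(n)}$ suffices under the Gaussian initialization of [3].
- We show that Gaussian initialization is unstable at every polynomial width, both on grids and on dense random samples.
- We find the order of growth of the worst-case width for zero data. It is $n^{\Theta(d)}$ for weights uniform on $[-1,1]^{d+2}$, and $e^{\Theta(n)}$ for Gaussian weights.

### 1.2. Related Works

**Convergence of optimizers.** The analysis of gradient descent in [4] was carried over to PINNs in [5]. Lyu [6] treats general linear constraints and bounded initialization, at width of order $\lambda_0^{-3}$. Jin and Wu [7] estimate $\lambda_0$ for powers of ReLU. For NGD in regression, [8, 9] need widths of order $\lambda_0^{-4}$. Riedl, Sirignano and Spiliopoulos [10] avoid a spectral gap for PINNs by regularizing the Gauss–Newton step and letting the width tend to infinity. We keep the width finite and the step unregularized. We know of no earlier width bound for this iteration that is uniform over point configurations, and of no earlier separation between the two initializations.

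**Tools.** The iteration argument is an affine-invariant Newton–Kantorovich argument in the sense of Deuflhard and Heindl [11]. The data norm is that of Arora et al. [12], and relative concentration of Gram matrices is standard in random least squares [13]. Deriving polynomial-type inequalities from complex growth bounds is classical [14]; our growth bound rests on Turán's lemma [15]. The lower bounds combine the rational-function view of Runge's phenomenon [16] with Fefferman's idea of recognizing tanh neurons by their poles [17]. A linear relative of the instability is known for Hermite least squares with Gaussian samples [18].

### 1.3. Notations

We write $[n]=\{1,\dots,n\}$ and $D=d+2$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The constants $C,c>0$ may change from line to line. They depend only on $d$ unless stated otherwise.

### 1.4. Organization of this Paper

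Section 2 fixes the setting. Sections 3 and 4 state the upper and lower bounds, and Sections 5 and 6 discuss them. The proofs are in the Appendix.

## 2. Problem Setup

As in [3], let $[0,T]\times\bar\Omega$ lie in the unit ball of $\mathbb R^{d+1}$, and consider
$$\mathcal LU:=\partial_{x_0}U-\sum_{i=1}^d\partial_{x_i}^2U=f\ \text{ in }(0,T)\times\Omega,\qquad U=g\ \text{ on }(\{0\}\times\Omega)\cup([0,T]\times\partial\Omega).$$
With $\sigma=\tanh$, $\tilde x=(x,1)$ and $w_r=(v_r,b_r)\in\mathbb R^{D}$, the network is
$$\phi(x;W)=m^{-1/2}\sum_{r=1}^ma_r\sigma(w_r\cdot\tilde x).$$
The $a_r$ are independent uniform signs and are not trained. The $w_r(0)$ are drawn independently from one of the following laws $\rho$.

- **(U$_S$)** The uniform law on $[-S,S]^D$, where $S\ge1$.
- **(G)** The law $\mathcal N(0,I)$. In this case we put $S=1$ in all formulas.

Take interior points $x_1,\dots,x_{n_1}$ and boundary (including initial) points $y_1,\dots,y_{n_2}$, and put $n=n_1+n_2$.

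**Assumption 2.1.** The $n$ points are distinct.

This is the non-parallelism assumption of [3], and it is in force throughout. Define
$$\ell_p\varphi=n_1^{-1/2}\mathcal L\varphi(x_p),\qquad \ell_{n_1+j}\varphi=n_2^{-1/2}\varphi(y_j).$$
Let $z\in\mathbb R^n$ hold the values of $f$ and $g$ with the same normalization, and let $\psi(w)=(\ell_i[\sigma(w\cdot\tilde x)])_{i\in[n]}$. The residual and the loss are
$$u(W)=m^{-1/2}\sum_ra_r\psi(w_r)-z,\qquad L=\tfrac12|u|^2.$$
With $J=\partial u/\partial W$ and $H=JJ^T$, NGD is the iteration
$$W(k+1)=W(k)-\eta\,J(k)^TH(k)^{-1}u(k).\tag{1}$$

Let $H^\infty=\mathbb EH(0)$ and $\lambda_0=\lambda_{\min}(H^\infty)$; both depend on $\rho$. We identify $\mu\in\mathbb R^n$ with the functional $\sum_i\mu_i\ell_i$, and we put
$$\psi_\mu=\mu\cdot\psi,\qquad\|\mu\|_H^2=\mu^TH^\infty\mu=\mathbb E_\rho|\nabla\psi_\mu|^2.$$
Lemma 3.1 shows that $H^\infty$ is invertible. For a failure probability $\delta\in(0,1)$, define
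$$\kappa=|(H^\infty)^{-1/2}z|=\sup_{\|\mu\|_H\le1}\mu\cdot z,\qquad e_k=|(H^\infty)^{-1/2}u(k)|,\qquad E=\kappa+2S\sqrt{n/\delta}.$$

**Definition 2.2.** NGD is *stable* if, for every $\eta\in(0,1]$, all iterates exist, $\max_{r,k}|w_r(k)-w_r(0)|\le1$, and
$$e_0\le E,\qquad e_{k+1}\le(1-\eta)e_k+\frac{\eta^2e_k^2}{10E}.\tag{2}$$

Stability gives $e_k\le(1-0.9\eta)^kE$, and $e_k\le10^{1-2^k}E$ when $\eta=1$. These bounds pass to the loss, because $L(k)\le\frac12\operatorname{tr}(H^\infty)e_k^2\le CS^4e_k^2$.

## 3. Width Bounds without the Least Eigenvalue

We first control the features by their own mean square, uniformly over all configurations of points.

**Lemma 3.1.** Put $s=S/2$ under (U$_S$) and $s=\sqrt n$ under (G). Then $\lambda_0>0$. Moreover, for all $\mu\in\mathbb R^n$ and all $w\in\mathbb C^D$ with $|\operatorname{Im}w|\le1/4$,
$$|\nabla\psi_\mu(w)|\le S^Ce^{Cn}(1+|w|/s)^{3n}\|\mu\|_H.$$

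On a cube, this exponential bound improves to a polynomial one. Define
$$n_*=\min\{n,\log(e+\lambda_0^{-1})\}+\log S.$$

**Lemma 3.2.** Under (U$_S$), every real $w$ within distance $cn_*^{-2}$ of $[-S,S]^D$ satisfies
$$|\nabla\psi_\mu(w)|\le CS^{D/2}n_*^{D}\|\mu\|_H,\qquad\|\nabla^2\psi_\mu(w)\|\le CS^{D/2}n_*^{D+2}\|\mu\|_H.$$

**Theorem 3.3.** NGD is stable with probability at least $1-\delta$ in each of the following cases.

1. Under (U$_S$), if $m\ge CS^{d+2}n_*^{2d+8}\,(\kappa^2+S^2n/\delta)$.
2. Under (G), if $m\ge e^{Cn}(1+\kappa^2)^2/\delta^2$.

**Remark 3.4.** Under (U$_1$), the width $Cn^{2d+8}(\kappa^2+n/\delta)$ thus suffices for all configurations. Also $\kappa^2\le|z|^2/\lambda_0$ and $n\le C/\lambda_0$. For arbitrary bounded data and fixed $\delta$, width $\widetilde{\mathcal O}(\lambda_0^{-1})$ therefore suffices. The exponent in [3, 6] is $3$.

**Remark 3.5.** If $U=\mathbb E_\rho[h(w)\cdot\nabla_w\sigma(w\cdot\tilde x)]$, then $\kappa\le\|h\|_{L^2(\rho)}$ for every sample, by Cauchy–Schwarz.

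Under (U$_1$), Lemma 3.2 and $\psi_\mu(0)=0$ give $|\psi_\mu|\le Cn_*^D\|\mu\|_H$ on the cube. So if any network $\phi$ of width $m'$ with weights in the cube fits the data, then $\kappa^2\le Cn_*^{2D}m'$. The factor $\kappa^2$ is thus necessary for such a fit, and NGD needs only $\mathrm{poly}(n)$ times the width of the smallest such network.

For analytic solutions, no quantity involving the Gram matrix remains. Let $\|U\|_{\mathcal A}$ be the infimum of $\int e^{|\xi|^{2/3}}d|\nu|(\xi)$ over complex measures $\nu$ with $U(x)=\int e^{i\xi\cdot x}d\nu(\xi)$ on $[0,T]\times\bar\Omega$. This norm is finite when $U$ is real analytic near that set. Indeed, the product of $U$ with a cutoff of Gevrey order $4/3$ has Fourier transform $\mathcal O(e^{-a|\xi|^{3/4}})$ for some $a>0$.

**Corollary 3.6.** Let the data come from a solution with $\|U\|_{\mathcal A}<\infty$. For any $n$ distinct points, NGD is stable with probability at least $1-\delta$ in each of the following cases.

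1. Under (U$_S$) with $S=C_0n^{3/2}$, for a suitable $C_0=C_0(d)$, if $m\ge Cn^{7d+21}(1+\|U\|_{\mathcal A}^2)/\delta$.
2. Under (G), if $m\ge e^{Cn}(1+\|U\|_{\mathcal A}^4)/\delta^2$.

For well-spaced points the exponent stays bounded as $d$ grows.

**Corollary 3.7.** Under (U$_1$), if the points have mutual distances at least $q\in(0,1]$, then $n_*\le Cq^{-1}\log(2/q)$. In particular, if $q\gtrsim n^{-1/(d+1)}$ and $\kappa^2\lesssim n$, then width $\widetilde{\mathcal O}(n^{3+6/(d+1)}/\delta)$ suffices.

## 4. Lower Bounds on the Width

Write $\Delta=(W(1)-W(0))/\eta$, which does not depend on $\eta$, and put
$$K=\max_r|\Delta_r|.$$
We set $K=\infty$ if $H(0)$ is singular. Stability requires $K\le1$. In this section $w_r$ means $w_r(0)$.

Since $J(0)\Delta=-u(0)$, the function
$$F(x)=\sum_ra_r\big[\sigma(w_r\cdot\tilde x)+(\Delta_r\cdot\tilde x)\,\sigma'(w_r\cdot\tilde x)\big]\tag{3}$$
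equals $\sqrt m\,g$ at every boundary sample.

Restrict to a line $x(t)=y_*+t\theta$ with $|y_*|\le1=|\theta|$, and write $w_r\cdot\tilde x(t)=\alpha_rt+\beta_r$. The poles of neuron $r$ are $(-\beta_r+i\pi(j+\frac12))/\alpha_r$ for $j\in\mathbb Z$. The lowest one in the upper half-plane is
$$p_r=-\frac{\beta_r}{\alpha_r}+\frac{i\pi}{2|\alpha_r|}.$$
No real $\Delta_r$ can remove this pole from the $r$-th term of (3). If the pole is isolated, the other neurons must compensate for it with very large steps. The next lemma makes this quantitative.

**Lemma 4.1.** Suppose that $K<\infty$ and $0<|\alpha_r|\le B$ for all $r$, where $B\ge1$. Fix a neuron, denoted by $*$, with $|p_*|\le4$. Let $t_1,\dots,t_N\in[-1,1]$ be distinct, and put $\omega(t)=\prod_j(t-t_j)$. Let $R=Q/\omega$, where $Q$ is a polynomial of degree at most $N-4$ and $R(p_*)=1$. Define
$$\Sigma=\sum_r\sup_p\,(1+|p|)^4\big(|R(p)|+|R'(p)|\big),\qquad\mathcal E=\sum_j\Big|\frac{Q(t_j)F(x(t_j))}{\omega'(t_j)}\Big|,$$
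where $p$ runs over the poles of neuron $r$, with $p_*$ omitted when $r=*$. Then
$$1\le CB\,\big(B+|R'(p_*)|\big)\big((K+B)\Sigma+\mathcal E\big).$$

In the next two theorems and their proofs, the constants $c$, $C$ and $N_0$ may also depend on $\delta$, and on the ball or the exponent $A$ in the statement. Samples that are not mentioned are arbitrary.

**Theorem 4.2.** Assume (G), $g=0$ and $N\ge N_0$. Suppose that one of the following holds.

- **(a)** Some $N$ boundary samples are collinear.
- **(b)** Every point of a fixed $d$-dimensional ball in $\{0\}\times\Omega$ is within $N^{-3}$ of an initial sample.

If $2\le m\le\exp(cN^{1/3})$, then with probability at least $1-\delta$,
$$K\ge\exp\big(cN/\log^2m\big).$$
For arbitrary $g$, the same bound holds with probability at least $(1-\delta)/2$.

**Remark 4.3.** Case (a) covers grids. When $\Omega$ is an interval, it covers every sample, with $N=\lceil n_2/3\rceil$. Case (b) covers uniformly random initial points in any dimension.

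On a grid of spacing $\asymp n^{-1/(d+1)}$ with zero data, (U$_1$) is stable at width $\widetilde{\mathcal O}(n^{3+6/(d+1)})$. On the same grid, (G) needs width at least $\exp(cn^{1/(3d+3)})$. At polynomial width, the bounded-weight condition on which the proof in [3] rests can hold only for superpolynomially small learning rates.

Clustered points show that the exponential in Theorem 3.3(2) is necessary.

**Theorem 4.4.** Let $A>0$, $0\in\Omega$, $g=0$ and $N\ge N_0$. Suppose that $N$ initial samples have the form $t_j\theta$, where $\theta=(0,1,\dots,1)/\sqrt d$ and $|t_j|\le N^{-2}$. Then $K\ge N^A$ with probability at least $1-\delta$ in each of the following cases.

1. Under (U$_1$), if $m\le c(N/\log N)^{d+1}$.
2. Under (G), if $m\le e^{cN}$.

For arbitrary $g$, the same bound holds with probability at least $(1-\delta)/2$.

Theorems 3.3 and 4.4 combine as follows.

**Corollary 4.5.** Let $0\in\Omega$, $f=g=0$ and $\delta=1/4$. Let $m^*(n)$ be the least width from which on, for every set of $n$ distinct points, NGD is stable with probability at least $3/4$. For large $n$,
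$$c\Big(\frac n{\log n}\Big)^{d+1}\le m^*(n)\le Cn^{2d+9}\ \text{ under (U}_1),\qquad e^{cn}\le m^*(n)\le e^{Cn}\ \text{ under (G)}.$$

## 5. Limitations

The lower bounds show that the first step throws some neuron very far. They do not exclude that later iterates reach zero loss by another mechanism. The polynomial exponents are not sharp, and the constants depend on $d$. All results concern tanh, fixed output weights and the full-batch iteration (1) in exact arithmetic. We analyze the training loss only, and we report no experiments.

## 6. Conclusion and Discussion

For tanh PINNs, the least Gram eigenvalue can be removed from the width that NGD needs, as well as from its rate. The law of the initial weights then decides whether that width is polynomial or exponential. The exact exponent under (U$_1$), and the behavior of the iterates after an explosive first step, remain open.

# Appendix

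## A. Proof of Section 3

In this part, $x_1,\dots,x_n$ denote all the sample points. For $\mu\in\mathbb R^n$, put
$$\hat\mu(\xi)=\mu[e^{i\xi\cdot x}]=\sum_{j=1}^nP_j(\xi)e^{i\xi\cdot x_j},\qquad M(R)=\max_{\xi\in\mathbb R^{d+1},\,|\xi|\le R}|\hat\mu(\xi)|.$$
The $P_j$ are polynomials of degree at most $2$.

### A.1. Proof of Lemma 3.1

**Step 1: growth of $\hat\mu$.** Lemma C.1, applied on lines through the origin, gives
$$|\hat\mu(\xi)|\le\big(C(1+|\xi|/R)\big)^{3n}M(R),\qquad\xi\in\mathbb R^{d+1}.\tag{4}$$
For real $\xi$ and a real unit vector $\theta$, consider
$$\lambda\mapsto\frac{e^{i\lambda}\,\hat\mu(\xi+\lambda\theta)}{(\lambda+i(R+|\xi|))^{3n}}.$$
This function is holomorphic and bounded in the upper half-plane, because $|x_j|\le1$. By (4), it is at most $(C/R)^{3n}M(R)$ on the real axis, and hence in the whole half-plane. Evaluate it at imaginary $\lambda$ and then apply Cauchy's estimate. For $R\ge1/2$ and all complex $\zeta$, this gives
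$$|\hat\mu(\zeta)|+|\nabla\hat\mu(\zeta)|\le e^{|\operatorname{Im}\zeta|}\big(C(1+|\zeta|/R)\big)^{3n}M(R).$$

**Step 2: from $\hat\mu$ to $\psi_\mu$.** For $|\operatorname{Im}t|<\pi/2$ we have
$$\sigma'(t)=\int_{\mathbb R}\Phi(\tau)e^{i\tau t}d\tau,\qquad\Phi(\tau)=\frac{\tau}{2\sinh(\pi\tau/2)}.$$
Therefore
$$\nabla\psi_\mu(v,b)=\int_{\mathbb R}\Phi(\tau)e^{i\tau b}\,\big(-i\nabla\hat\mu(\tau v),\,\hat\mu(\tau v)\big)\,d\tau.\tag{5}$$
Take $R=ns$ in Step 1. We have $|\operatorname{Im}v|+|\operatorname{Im}b|\le1/2$ and $\Phi(\tau)e^{|\tau|/2}\le Ce^{-|\tau|}$. Also
$$\Big(1+\frac{|\tau||v|}{ns}\Big)^{3n}\le\Big(1+\frac{|\tau|}{6n}\Big)^{3n}\Big(1+\frac{6|v|}s\Big)^{3n}\le e^{|\tau|/2}\Big(1+\frac{6|v|}s\Big)^{3n}.$$
It follows that
$$|\nabla\psi_\mu(w)|\le e^{Cn}(1+|w|/s)^{3n}M(ns),\qquad|\operatorname{Im}w|\le1/4.\tag{6}$$

**Step 3: from $\psi_\mu$ back to $\hat\mu$.** Put
$$G=\partial_b\psi_\mu,\qquad\mathcal C=\{|v|\le s,\ |b|\le s+\tfrac12\}\subset\mathbb R^D,\qquad G_0=\max_{\mathcal C}|G|.$$
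Fix $|v|\le s$ and let $t=e^{-2(b-s)}$. Each of $\sigma'(y),\sigma''(y),\sigma'''(y)$ equals $e^{-2y}(1+e^{-2y})^{-4}$ times a polynomial of degree at most $2$ in $e^{-2y}$. Hence
$$G(v,b)=\frac{tP(t)}{\prod_j(1+\vartheta_jt)^4},\qquad\vartheta_j=e^{-2(s+v\cdot x_j)}\in(0,1],\qquad\deg P\le4n.$$
On $[1/e,1]$ we have $|P|\le e\,16^nG_0$. Chebyshev's bound on the growth of polynomials gives $|P|\le C^nG_0$ on $[0,1]$. Since $G(-w)=G(w)$, we obtain
$$|G(v,b)|\le C^nG_0\,e^{-2(|b|-s)},\qquad|v|\le s\le|b|.\tag{7}$$
Fourier inversion in (5) gives
$$2\pi\Phi(\tau)\,|\hat\mu(\tau v)|\le\int_{\mathbb R}|G(v,b)|\,db.\tag{8}$$
Taking $\tau=n$ and using $\Phi(n)\ge e^{-2n}$, we get $M(ns)\le e^{Cn}sG_0$.

**Step 4: passage to the mean square.** By (6), Step 3 and Cauchy's estimate, $G$ is $e^{Cn}sG_0$-Lipschitz on the convex set $\mathcal C$. Shrink $\mathcal C$ towards a maximum point of $|G|$ by a factor $e^{-Cn}s^{-2}$. This gives a subset of volume at least $e^{-Cn}s^{-2D}$ on which $|G|\ge G_0/2$.

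On $\mathcal C$, the density of $\rho$ equals $(2S)^{-D}$ under (U$_S$) and is at least $e^{-Cn}$ under (G). Thus $G_0\le S^Ce^{Cn}\|\mu\|_H$, and
$$M(ns)\le S^Ce^{Cn}\|\mu\|_H.\tag{9}$$
Together with (6), this is the asserted inequality.

If $\|\mu\|_H=0$, then $\hat\mu=0$ by (9) and (4). The $\ell_i$ are nonzero distributions with distinct supports, so $\mu=0$. Hence $\lambda_0>0$. ∎

### A.2. Proof of Lemma 3.2

The normalization of the $\ell_i$ gives
$$|\nabla\psi_\mu|\le CS^2|\mu|\le CS^2\lambda_0^{-1/2}\|\mu\|_H$$
on the complex $1/4$-neighborhood of the cube. With Lemma 3.1, we get $|\nabla\psi_\mu|\le e^{Cn_*}\|\mu\|_H$ there.

The cube is the union of the translates of $[-1,1]^D$ that it contains. On each translate, the mean of $|\nabla\psi_\mu|^2$ is at most $S^D\|\mu\|_H^2$. Apply Lemma C.2 on each translate to the components of $S^{-D/2}\nabla\psi_\mu/\|\mu\|_H$. ∎

### A.3. Proof of Theorem 3.3

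**Step 1: a deterministic criterion.** Let $\tau\in(0,1]$ and $\Gamma>0$. Suppose that, for all $\mu$ and all $w$ within distance $\tau$ of some $w_r(0)$,
$$|\nabla\psi_\mu(w)|\le\tau\Gamma\|\mu\|_H,\qquad\|\nabla^2\psi_\mu(w)\|\le\Gamma\|\mu\|_H.\tag{10}$$
Suppose also that
$$H(0)\succeq\tfrac12H^\infty,\qquad e_0\le E,\qquad m\ge400\,\Gamma^2E^2.\tag{11}$$
We claim that NGD is then stable.

Iteration (1) is unchanged if $u$ and $J$ are replaced by $\tilde u=(H^\infty)^{-1/2}u$ and $\tilde J=(H^\infty)^{-1/2}J$. Consider the convex set
$$\mathcal W=\big\{W:\ |W-W(0)|\le4E,\ \max_r|w_r-w_r(0)|\le\tau\big\}.$$
For $y\in\mathbb R^n$, the $r$-th block of $\tilde J^Ty$ is $m^{-1/2}a_r\nabla\psi_\mu(w_r)$, where $\mu=(H^\infty)^{-1/2}y$ and $\|\mu\|_H=|y|$. So $\tilde J$ is $\Gamma/\sqrt m$-Lipschitz on $\mathcal W$. Its least singular value there is at least $2^{-1/2}-1/5>1/2$. Consequently, if $W(k)\in\mathcal W$, then
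$$|W(k+1)-W(k)|\le2\eta e_k,\qquad|w_r(k+1)-w_r(k)|\le4\eta e_k\tau\Gamma/\sqrt m.$$

Assume that $W(j)\in\mathcal W$ and $e_j\le(1-\eta/2)^jE$ for all $j\le k$. Then $\sum_{j\le k}\eta e_j\le2E$, so $W(k+1)\in\mathcal W$. Taylor's formula gives
$$e_{k+1}\le(1-\eta)e_k+\frac{\Gamma}{2\sqrt m}(2\eta e_k)^2\le(1-\eta)e_k+\frac{\eta^2e_k^2}{10E}\le\Big(1-\frac\eta2\Big)e_k.$$
This closes the induction and proves the claim.

**Step 2: the initial residual.** Each $\psi_\mu$ is odd, so it has mean zero. The Poincaré inequality for $\rho$ gives $\mathbb E\psi_\mu^2\le S^2\|\mu\|_H^2$. Sum this over the columns $\mu$ of $(H^\infty)^{-1/2}$ and use the independence of the signs:
$$\mathbb E\Big|(H^\infty)^{-1/2}m^{-1/2}\sum_ra_r\psi(w_r(0))\Big|^2\le S^2n.$$
By Markov's inequality, $e_0\le E$ with probability at least $1-\delta/4$.

**Step 3: the initial Gram matrix.** The matrix $\tilde J(0)\tilde J(0)^T$ is an average of $m$ independent copies of a positive semidefinite matrix $X(w)$. It satisfies
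$$\mathbb EX=I,\qquad\operatorname{rank}X\le D,\qquad\|X(w)\|=\sup_{\|\mu\|_H=1}|\nabla\psi_\mu(w)|^2.$$
By Chebyshev's inequality in the Frobenius norm, the first condition in (11) fails with probability at most
$$\frac4m\mathbb E\|X\|_F^2\le\frac4m\min\big\{n\operatorname{ess\,sup}\|X\|,\ D\,\mathbb E\|X\|^2\big\}.\tag{12}$$

**Step 4: the uniform law.** Lemma 3.2 gives (10) with $\tau=cn_*^{-2}$ and $\Gamma=CS^{D/2}n_*^{D+2}$. The assumed width implies $m\ge400\Gamma^2E^2\ge1600\Gamma^2n/\delta$. So (12) is at most $\delta/4$, and part 1 follows.

**Step 5: the Gaussian law.** We use $(1+t)^3\le Ce^{t^2/32}$ in Lemma 3.1. This gives $\mathbb E\|X\|^2\le e^{Cn}\,\mathbb Ee^{|w|^2/8}\le e^{Cn}$, so (12) is at most $\delta/4$.

With probability at least $1-\delta/4$, we have $e^{|w_r(0)|^2/4}\le Cm/\delta$ for all $r$. On this event, Lemma 3.1 and Cauchy's estimate give (10) with $\tau=1/8$ and $\Gamma=e^{Cn}(m/\delta)^{1/8}$. The last condition in (11) then follows from
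$$m^{3/4}\ge e^{Cn}(1+\kappa^2)\,\delta^{-5/4},$$
which the assumed width implies. ∎

### A.4. Proof of Corollary 3.6

For any representing measure $\nu$, we have $\mu\cdot z=\int\hat\mu\,d\nu$.

Under (G), combine (4) for $R=n^{3/2}$, (9), and $(1+t)^3\le Ce^{t^{2/3}}$. This gives $|\hat\mu(\xi)|\le e^{Cn}e^{|\xi|^{2/3}}\|\mu\|_H$. Thus $\kappa\le e^{Cn}\|U\|_{\mathcal A}$, and Theorem 3.3(2) applies.

Under (U$_S$) with $C_0$ large, (4) gives $|\hat\mu(\xi)|\le e^{|\xi|^{2/3}}M(S)$ for $|\xi|\ge S$. The same bound is trivial for $|\xi|\le S$. By (8) with $\tau=2$, (7) and Lemma 3.2,
$$M(S)\le C(S+C^ne^{-S})\max_{[-S,S]^D}|G|\le CS^{1+D/2}n^D\|\mu\|_H.$$
Hence $\kappa^2\le CS^{D+2}n^{2D}\|U\|_{\mathcal A}^2$. Theorem 3.3(1) applies, because $S^{2D+2}n^{4D+4}\le Cn^{7d+21}$. ∎

### A.5. Proof of Corollary 3.7

Let $|\mu|=1$, and note that $n\le Cq^{-d-1}$. Choose $j$ with $|\mu_j|\ge n^{-1/2}$, and put
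$$\chi(x)=e^{-\Lambda^2|x-x_j|^2/2},\qquad\Lambda=C_1q^{-1}\sqrt{\log(2/q)}.$$
Then $\chi(x_j)=1$ and $\mathcal L\chi(x_j)=d\Lambda^2\ge1$. At the other points, $|\chi|+|\mathcal L\chi|\le C\Lambda^4e^{-\Lambda^2q^2/2}$. For large $C_1$, it follows that $|\mu[\chi]|\ge1/(2n)$.

On the other hand, $\mu[\chi]=\mathbb E[\hat\mu(\xi)e^{-i\xi\cdot x_j}]$ for $\xi\sim\mathcal N(0,\Lambda^2I)$, and $|\hat\mu(\xi)|\le C(1+|\xi|^2)$. The Gaussian tail bound therefore gives
$$M(R)\ge\frac1{4n},\qquad R=C_2q^{-1}\log(2/q).$$

Use the notation of Step 3 in Section A.1, with $s=1/2$. Estimating term by term, $G/t$ is holomorphic and bounded by $C$ on $\{\operatorname{Re}t>-1/2,\ |t|<2\}$. It is at most $eG_0$ on $[1/e,1]$. By the two-constants theorem, it is at most $CG_0^{\gamma}$ on $[0,1]$, for an absolute $\gamma\in(0,1)$.

Thus $\int|G|\,db\le CG_0^\gamma$, and (8) with $\tau=2R$ yields $G_0\ge e^{-CR}$. Since $G$ is $C$-Lipschitz on $\mathcal C$,
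$$\|\mu\|_H^2\ge cG_0^{D+2}\ge e^{-CR}.$$
So $\lambda_0\ge e^{-CR}$ and $n_*\le CR$. The width bound follows from Theorem 3.3(1). ∎

## B. Proof of Section 4

If $Dm<n$, then $K=\infty$. In both theorems we may therefore assume $m\ge N/D$, so that $m$ is large. We may also assume $K<\infty$.

The statements for arbitrary $g$ reduce to zero data. Since $H(0)$ does not depend on the signs $a$, the step satisfies
$$\Delta(a,z)+\Delta(-a,z)=2\Delta(a,0).$$
Hence a lower bound on $K$ for $(a,0)$ holds for at least one of $(a,z)$ and $(-a,z)$. As $a$ and $-a$ have the same law, this costs at most a factor $2$ in probability.

### B.1. Proof of Lemma 4.1

Write $\Delta_r\cdot\tilde x(t)=\dot\alpha_rt+\dot\beta_r$. These coefficients are real and have modulus at most $2K$.

Define $\nu[\varphi]=\sum_jQ(t_j)\varphi(t_j)/\omega'(t_j)$. Partial fractions give
$$\nu[(t-p)^{-1}]=-R(p),\qquad\nu[(t-p)^{-2}]=-R'(p).$$
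The Mittag-Leffler expansions, summed symmetrically over the poles of neuron $r$, are
$$\sigma(\alpha_rt+\beta_r)=\frac1{\alpha_r}\sum_p\frac1{t-p},\qquad\sigma'(\alpha_rt+\beta_r)=-\frac1{\alpha_r^2}\sum_p\frac1{(t-p)^2}.$$
Substituting them in (3), we obtain
$$\nu[F(x(\cdot))]=\sum_r\frac{a_r}{\alpha_r^2}\sum_p\big[(\dot\alpha_r-\alpha_r)R(p)+(\dot\alpha_rp+\dot\beta_r)R'(p)\big].\tag{13}$$

Apply (13) to $Q$ and to $(t-p_*)Q$. In both cases the left side has modulus at most $5\mathcal E$. For each $r$,
$$\sum_p|\alpha_rp|^{-2}\le\sum_{j\in\mathbb Z}\pi^{-2}(j+\tfrac12)^{-2}=1.$$
So the terms other than that of $p_*$ total at most $C(K+B)\Sigma$. Put
$$X=\frac{\dot\alpha_*-\alpha_*}{\alpha_*^2},\qquad Y=\frac{\dot\alpha_*p_*+\dot\beta_*}{\alpha_*^2},\qquad\varepsilon=C\big((K+B)\Sigma+\mathcal E\big).$$
The two identities give $|X+YR'(p_*)|\le\varepsilon$ and $|Y|\le\varepsilon$. Because $\dot\alpha_*$ and $\dot\beta_*$ are real,
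$$\frac1{\alpha_*}=\frac{\operatorname{Im}Y}{\operatorname{Im}p_*}-X.$$
Since $\operatorname{Im}p_*\ge1/B$, we conclude that $1/B\le(B+1+|R'(p_*)|)\,\varepsilon$. ∎

### B.2. Proof of Theorem 4.2

In case (a), let the $x(t_j)$ be the collinear samples. In case (b), let them be $N$ equally spaced points spanning a fixed segment in the interior of the ball. Choose $y_*\perp\theta$, so that $|y_*|\le1$ and $|t_j|\le1$.

Put $V(t)=|\omega(t)|^{1/N}$. This function is strictly increasing in $|\operatorname{Im}t|$, and $|t|-1\le V(t)\le|t|+1$. Let $*$ be the neuron that minimizes $V(p_r)$.

**Step 1: a gap above the lowest pole.** The pair $(\alpha_r,\beta_r/\sqrt{1+|y_*|^2})$ is a standard Gaussian vector in the plane. Let $\tau_r\le|w_r|$ be its radius. When its angle is fixed, $\operatorname{Re}p_r$ is constant and $\operatorname{Im}p_r$ is proportional to $1/\tau_r$.

With probability at least $1-\delta/2$, all $|w_r|\le B:=C\sqrt{\log m}$ and some $|p_r|\le2$. Then $V(p_*)\le3$ and $|p_*|\le4$.

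Let $\tau_0<\tau_*$ be the radius at which neuron $*$, with its angle fixed, would tie with the second smallest value of $V(p_r)$. Let $p_0$ be its pole at that radius. Condition on the index $*$, on its angle, and on all other neurons. These determine $\tau_0$, and the only constraint on $\tau_*$ is $\tau_*>\tau_0$.

Since $\tau_r^2/2$ is a standard exponential variable, so is $(\tau_*^2-\tau_0^2)/2$, by lack of memory. Thus $\tau_*^2-\tau_0^2\ge\delta/2$ with probability at least $1-\delta/4$. On the intersection of these events,
$$(\operatorname{Im}p_0)^2-(\operatorname{Im}p_*)^2=(\operatorname{Im}p_*)^2\,\frac{\tau_*^2-\tau_0^2}{\tau_0^2}\ge\frac\delta{2B^4}.$$
As $|p_*-t_j|\le5$, this gives $V(p_0)\ge e^\gamma V(p_*)$ with $\gamma=\delta/(200B^4)$.

Every pole $p$ of another neuron has $V(p)\ge V(p_0)$. The poles of neuron $*$ other than $p_*$ and $\bar p_*$ have the same real part and $|\operatorname{Im}p|\ge3\operatorname{Im}p_*$. Hence
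$$V(p)\ge e^\gamma V(p_*)\qquad\text{for all poles }p\ne p_*,\bar p_*.\tag{14}$$

**Step 2: the rational function.** Take
$$R(t)=\Big(\frac{t-\bar p_*}{p_*-\bar p_*}\Big)^2\frac{\omega(p_*)}{\omega(t)}.$$
Both $R$ and $R'$ vanish at $\bar p_*$. At every pole,
$$|\omega'(p)/\omega(p)|\le NB,\qquad1+|p|\le2+V(p)\le5V(p)/V(p_*).$$
With (14), we get
$$|R'(p_*)|\le CNB,\qquad\Sigma\le CmNB^3e^{-\gamma(N-6)}.$$

**Step 3: the term $\mathcal E$.** In case (a), $\mathcal E=0$. In case (b), equal spacing gives $|\omega'(t_j)|\ge c^N$, so
$$\mathcal E\le B^2C^N\max_j|F(x(t_j))|.$$
On the complex ball of radius $1/B$ about $x(t_j)$, the function $F$ is holomorphic and bounded by $Cm(1+K)$. Let $I$ be the $d$-dimensional cube of side $c/B$ about $x(t_j)$ in the initial slice. The Taylor polynomial $P$ of $F$ of degree $l=\lceil N^{5/4}\rceil$ satisfies
$$|F-P|\le\varepsilon:=Cm(1+K)2^{-l}\quad\text{on }I.$$

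Every point of $I$ is within $CN^{-3}$ of a sample in $I$, where $F=0$. Markov's inequality for polynomials gives
$$\max_I|P|\le\varepsilon+CBl^2N^{-3}\max_I|P|.$$
Since $B\le CN^{1/6}$, the last coefficient is $\mathcal O(N^{-1/3})$. Hence $|F(x(t_j))|\le3\varepsilon$, and $\mathcal E\le m(1+K)e^{-N}$ for large $N$.

**Step 4: conclusion.** In both cases, Lemma 4.1 and $N\le Dm$ give
$$K+B\ge\frac{c\,e^{\gamma N}}{mN^2B^5}\ge\exp\Big(\frac{c_1N}{\log^2m}-C\log m\Big).$$
If $\log m\le cN^{1/3}$ with $c$ small, then $K\ge\exp\big(c_1N/(2\log^2m)\big)$. ∎

### B.3. Proof of Theorem 4.4

Here $y_*=0$ and $\beta_r=b_r$. Changing the sign of $(\alpha_r,\beta_r)$ does not change the poles. In locating them we may therefore take $\alpha_r>0$, with $\beta_r$ independent of $\alpha_r$ and of unchanged law. Put
$$Z_r=\frac\pi{2|p_r|}=\frac{\alpha_r}{\sqrt{1+4\beta_r^2/\pi^2}},$$
and let $*$ maximize $Z_r$. Every pole then satisfies $|p|\ge|p_*|$.

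Let $\Lambda=\log(8/\delta)$, and define $Z_0$ by $\mathbb P(Z_r>Z_0)=\Lambda/m$. Then $Z_*>Z_0$ with probability at least $1-\delta/8$. For a small $c_1>0$, set
$$\epsilon=c_1m^{-1/(d+1)}\ \text{ under (U}_1),\qquad\epsilon=c_1Z_0^{-2}\log Z_0\ \text{ under (G)}.$$

**Step 1: the nearest pole is isolated.** We show that the following hold with probability at least $1-\delta$.

- (i) $|p_*|\le4$, $|\beta_*|\le1$ and $\max_r\alpha_r\le B:=\sqrt N$.
- (ii) $|p_r-p_*|>2\epsilon|p_*|$ for all $r\ne*$.
- (iii) $\sum_r(Z_r/Z_*)^{N/4}\le N^{d+1}$.

If $|\beta_*|\le1$, then $\operatorname{Im}p_*\ge0.8|p_*|$. Since $\alpha_r=\pi/(2\operatorname{Im}p_r)$ and $\beta_r=-\alpha_r\operatorname{Re}p_r$, a neuron violating (ii) must lie in the box
$$|\alpha_r-\alpha_*|\le C\epsilon\alpha_*,\qquad|\beta_r-\beta_*|\le C\epsilon.$$
We bound the expected number of ordered pairs of distinct neurons in which the first has $Z>Z_0$ and the second lies in its box.

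*Uniform case.* The density of $\alpha_r$ at $\sqrt d-x$ is comparable to $x^{d-1}$ for small $x>0$. Restricting to $|\beta_r|\le c\sqrt\epsilon$ gives
$$\mathbb P(Z_r>\sqrt d-\epsilon)\ge c\,\epsilon^{d+1/2}>\Lambda/m$$
for large $m$. So $Z_0\ge\sqrt d-\epsilon$, and (i) follows.

Each box has probability at most $C\epsilon^{d+1}$. The expected number of pairs is thus at most $C\Lambda c_1^{d+1}$, which is below $\delta/8$ for small $c_1$. This gives (ii). Finally, (iii) holds because $m\le N^{d+1}$.

*Gaussian case.* We have $\mathbb P(Z_r>t)\le e^{-t^2/2}$ for $t\ge0$. Restricting to $|\beta_r|\le1/t$ gives $\mathbb P(Z_r>t)\ge ct^{-2}e^{-t^2/2}$ for $t\ge1$. Hence
$$1\le me^{-Z_0^2/2}\le CZ_0^2.\tag{15}$$
In particular, $Z_0\to\infty$ as $m\to\infty$, and $Z_0^2\le2\log m\le2cN$.

The probability that some $\alpha_r^2$ exceeds $1.4Z_0^2$ is at most $me^{-0.7Z_0^2}$, which tends to $0$. Outside this event, $Z_*>Z_0$ forces $|\beta_*|\le1$, because $1+4/\pi^2>1.4$. This gives (i).

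A box whose center has $Z_0<\alpha\le1.2Z_0$ has probability at most $C\epsilon^2Z_0e^{-Z_0^2/2+C\epsilon Z_0^2}$. By (15), and for small $c_1$, the expected number of pairs is at most
$$C\epsilon^2Z_0^3\,e^{C\epsilon Z_0^2}\le CZ_0^{-1/2}\log^2Z_0,$$
which tends to $0$. This gives (ii).

For (iii), let $j=N/4\ge2Z_0^2$. The function $t^{Z_0^2}e^{-t^2/2}$ increases on $[0,Z_0]$, so
$$\mathbb E\sum_r\min\{1,Z_r/Z_0\}^j\le m\int_0^{Z_0}j\Big(\frac t{Z_0}\Big)^je^{-t^2/2}\,\frac{dt}t\le\frac{j\,me^{-Z_0^2/2}}{j-Z_0^2}\le CN.$$
Markov's inequality gives (iii).

**Step 2: all other poles.** In fact every pole $p\ne p_*$ satisfies $|p-p_*|>2\epsilon|p_*|$. For poles in the lower half-plane this is clear. Suppose that a higher pole $p$ of some neuron $r$ were that close to $p_*$. For small $\epsilon$ we would have
$$|p_r|^2\le|p|^2-\tfrac89(\operatorname{Im}p)^2<|p_*|^2,$$
which is impossible. Hence $\zeta=p_*/p$ satisfies
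$$|\zeta|\le Z_r/Z_*\le1,\qquad|1-\zeta|\ge\epsilon\tag{16}$$
at every pole $p\ne p_*$ of neuron $r$.

**Step 3: the rational function.** Let $l=\lfloor N/2\rfloor$, $M=\lceil6/\epsilon\rceil$ and $h=\lfloor l/M\rfloor$. Define
$$P(\zeta)=\zeta^l\Big(\frac1M\sum_{j=0}^{M-1}\zeta^j\Big)^h,\qquad R(t)=P\Big(\frac{p_*}t\Big)\frac{t^N\omega(p_*)}{p_*^N\,\omega(t)}.$$
Since $\deg P\le N$, the product $R\omega$ is a polynomial, and its degree is at most $N-l$. Also $R(p_*)=1$.

Under (16), the average inside $P$ has modulus at most $2/(M\epsilon)\le1/3$. Therefore
$$|P(\zeta)|+|\zeta P'(\zeta)|\le CN|\zeta|^l\,3^{-h}.$$
For $|t|\ge1/B$, the factor $\omega(t)/t^N=\prod_j(1-t_j/t)$ has modulus in $[1/2,2]$, and its logarithmic derivative has modulus at most $2$. Moreover, $1+|p|\le5/|\zeta|$ and $l-4\ge N/4$. With (iii), these facts give
$$|R'(p_*)|\le CN^2,\qquad\Sigma\le CN^{d+3}3^{-h}.$$

**Step 4: conclusion.** Since $\mathcal E=0$, Lemma 4.1 gives
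$$K+\sqrt N\ge N^{-C}3^h,\qquad h\ge\epsilon N/20-1.$$
Let $c$ be the constant in the width hypothesis. Under (U$_1$), we have $\epsilon N\ge c_1c^{-1/(d+1)}\log N$. Under (G), the bound $Z_0^2\le2cN$ gives $\epsilon N\ge c_1\log(2cN)/(4c)$. In both cases, choosing $c$ small and then $N_0$ large yields $K\ge N^A$. ∎

## C. Auxiliary Lemmas

**Lemma C.1 (Turán; see [15]).** Let $p(t)=\sum_jP_j(t)e^{i\lambda_jt}$, where the $\lambda_j$ are real and $\sum_j(1+\deg P_j)\le l$. For bounded intervals $I\subset I'$,
$$\sup_{I'}|p|\le\big(C|I'|/|I|\big)^l\sup_I|p|,$$
where $C$ is an absolute constant.

The cited result concerns constant $P_j$. Its constant does not depend on the frequencies, so the general case follows by letting frequencies coalesce.

**Lemma C.2.** Let $\varphi$ be holomorphic with $|\varphi|\le e^N$ on the complex $1/4$-neighborhood of $[-1,1]^D$, where $N\ge1$. Suppose that the mean of $|\varphi|^2$ over $[-1,1]^D$ is at most $1$. Then $|\varphi|\le CN^D$ and $|\nabla\varphi|\le CN^{D+2}$ within distance $cN^{-2}$ of the cube.

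*Proof.* Expand $\varphi$ in orthonormal tensor Legendre polynomials, with coefficients $\varphi_\alpha$. Then $\sum_\alpha|\varphi_\alpha|^2\le1$.

By Bernstein's approximation theorem on a product of ellipses, $\varphi$ is within $Ce^{N-c_1j}$ on the cube of a polynomial of degree less than $j$ in each variable. Hence $|\varphi_\alpha|\le Ce^{N-c_1|\alpha|_\infty}$.

By Laplace's integral formula, the normalized Legendre polynomial of degree $j$ is at most $\sqrt{2j+1}\,e^{j\sqrt{2t}}$ within complex distance $t$ of $[-1,1]$. Choose $t=cN^{-2}$ with $D\sqrt{2t}\le c_1/(2N)$, and let $M=\lceil4N/c_1\rceil$.

Within distance $t$ of the cube, the terms with $|\alpha|_\infty\le M$ sum to at most $C(M+1)^D$, by Cauchy–Schwarz. The remaining terms sum to at most
$$\sum_{j>M}Cj^{2D}e^{N-c_1j/2}\le C.$$
The series therefore converges uniformly to $\varphi$ there, and $|\varphi|\le CN^D$. Cauchy's estimate gives the gradient bound within distance $t/2$. ∎
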